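\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Optimal Last-Iterate Convergence Rate for Monotone Inclusion Problems with a Sum of H\"older Continuous Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a monotone inclusion $0\in F(x)+G(x)$ in which $F$ is a sum of H\"older continuous operators with smallest exponent $\alpha$. Accelerated splitting methods were recently shown to reduce the squared residual of the last iterate at the rate $O(K^{-(3\alpha-1)}\ln K)$ when $\alpha>1/3$. We prove that the optimal last-iterate rate is $\Theta(K^{-2\alpha})$ for every $\alpha\in(0,1]$, where every point at which $F$ is evaluated counts as an iterate. More generally, if $F$ has a concave modulus of continuity $\omega$ and a solution lies within distance $R$, the optimal residual is $\omega(R/K)$ up to absolute constants. It is attained by an anchored single-call variant of Tseng's method that does not know $\omega$. The lower bound holds for all randomized methods. For $\alpha<1$, the last iterate is polynomially slower than the best iterate can be, and no method is optimal for both. We determine the exact trade-off between the two rates.
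\end{abstract}

\section{Introduction}

This paper is concerned with the inclusion
\begin{equation}
0\in T(x):=F(x)+G(x)
\label{eq:main}
\end{equation}
in a real Hilbert space $\HH$. We assume that $G:\HH\to2^{\HH}$ is maximally monotone, that $T$ is monotone, and that a solution $x^*$ exists. The operator $F:\HH\to\HH$ need not be monotone. It satisfies
\begin{equation}
\norm{F(x)-F(y)}\le\omega(\norm{x-y}),\quad\forall x,y\in\HH,
\label{eq:modulus}
\end{equation}
where $\omega$ is a \emph{modulus}: a continuous concave function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. The main case is the one studied by Zhang \cite{zhang26}, in which $F=\sum_{i=1}^NF_i$ and $F_i$ is H\"older continuous with exponent $\alpha_i\in(0,1]$ and constant $L_i$. Then $\omega(t)=\sum_iL_it^{\alpha_i}$, and we write $\alpha=\min_i\alpha_i$.

The accuracy of a point $x$ is measured by the residual $\dist(0,T(x))$. Let $u_1,u_2,\dots$ be the points at which a method evaluates $F$. A \emph{last-iterate rate} bounds the residual of $u_K$ for every $K$. A \emph{best-iterate rate} bounds the smallest residual among $u_1,\dots,u_K$. When arbitrary methods are compared, all evaluation points have to count. Otherwise a method could call its best point so far its current iterate, and the two notions would coincide.

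\begin{example}[Equilibrium Seeking]
Let $F$ collect the partial gradients of the players' costs in a monotone game, and let $G$ be the normal cone of the joint strategy set. Then \eqref{eq:main} describes the Nash equilibria. If $F(u)$ is observed only when the profile $u$ is played, a last-iterate rate says that the actual play approaches equilibrium. A best-iterate rate allows the play to leave equilibrium again and again.
\end{example}

For Lipschitz continuous $F$, the classical algorithms are the extra-gradient (EG) method \cite{korpelevich76}, Popov's method \cite{popov80} and Tseng's splitting method \cite{tseng00}. The forward-reflected-backward method \cite{malitsky20} is a single-call relative of the latter. The squared residual of the last iterate of EG is of order $K^{-1}$ in the worst case \cite{golowich20,gorbunov22,cai22}. See \cite{trandinh24} for an account of this family.

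Anchoring, which goes back to Halpern \cite{halpern67}, improves the rate to $O(K^{-2})$. This was shown for equations in \cite{yoon21,lee21}, for inclusions in \cite{cai24,caizheng23}, and with a moving anchor in \cite{yuan25}. The order $K^{-2}$ cannot be improved, even if the horizon is known and only the output matters \cite{yoon21,park22}. In the Lipschitz case, therefore, asking for a last-iterate guarantee costs at most a constant factor.

For H\"older continuous $F$, Nemirovski \cite{nemirovski04} proved the rate $O(K^{-(1+\alpha)/2})$ for the gap function at an averaged point, and Stonyakin et al.\ \cite{stonyakin22} gave a universal version. Dang and Lan \cite{dang15} obtained the best-iterate rate $O(K^{-\alpha})$ for a squared residual of variational inequalities. Recent work also treats Polyak-type step sizes \cite{yoon26} and restarted anchored methods without local Lipschitz continuity \cite{sun26}. The closest work is \cite{zhang26}. For the squared residual of \eqref{eq:main}, it proves the best-iterate rate $O(K^{-\alpha}\ln K)$ for Tseng's method. It also proves the last-iterate rate $O(K^{-(3\alpha-1)}\ln K)$ for the methods of \cite{cai24,yuan25}, provided $\alpha>1/3$. These bounds suggest that anchoring is harmful for $\alpha<1/2$ and fails for $\alpha\le1/3$. They leave open how fast the last iterate can converge.

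\subsection{Our Contributions}

Let $R$ bound the distance from the starting point to a solution.

First, we give an anchored method that uses one evaluation of $F$ and one resolvent of $G$ per iteration and satisfies
\[
\dist(0,T(u_K))\le O\left(\omega\Bigl(\frac RK\Bigr)+\frac{\norm{t_0}}{K}\right),\quad\forall K\ge1,
\]
where $t_0$ is the initial residual and the constant is absolute (Theorem \ref{thm:upper}). Its only parameter is $R$. For a sum of H\"older continuous operators, this gives
\[
\dist(0,T(u_K))^2\le O(K^{-2\alpha}),\quad\forall\alpha\in(0,1].
\]

Second, we prove that the order $\omega(R/K)$ is optimal for every modulus, among all randomized methods, already when $G=0$ (Theorem \ref{thm:lower}). For deterministic methods, the exponent $2\alpha$ cannot be improved even when $F$ is the gradient of a convex function (Theorem \ref{thm:convex}).

Third, we show that a method can have last-iterate rate $O(K^{-a})$ and best-iterate rate $O(K^{-b})$ for the squared residual if and only if
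\begin{equation}
a\le2\alpha\quad\text{and}\quad b\le\min\Bigl\{1+\alpha,\ 2-\frac{1-\alpha}{\alpha}\,a\Bigr\}
\label{eq:region}
\end{equation}
(Theorem \ref{thm:tradeoff}). The optimal pairs $(a,b)$ form the segment from $(2\alpha,2\alpha)$ to $(\alpha,1+\alpha)$. This segment is a single point only in the Lipschitz case.

\begin{remark}
For $\alpha<1$ we have $2\alpha>\max\{\alpha,3\alpha-1\}$. Thus the thresholds $1/3$ and $1/2$ in \cite{zhang26} are not intrinsic to anchoring. At $\alpha=1/2$, both rates in \cite{zhang26} are $O(K^{-1/2}\ln K)$, while the optimal last-iterate rate is $\Theta(K^{-1})$.
\end{remark}

The upper bound relies on averaging past iterates with heavy-tailed weights. Averaging of this kind is a form of Mann's iteration \cite{mann53}, and we compare two averages by a transport plan, as in the analysis of nonexpansive iterations in \cite{bravo18,contreras23}. The new point is that a heavy tail produces a surplus in this comparison which absorbs the errors caused by the lack of Lipschitz continuity. The lower bound uses the hidden directions of Nemirovski and Yudin \cite{nemirovski83}, and its linear part is a rescaled inverse of the shift example in \cite{park22}. The new point there is a truncation of the range of the operator, which a method cannot detect without evaluating a point with a large residual.

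\subsection{Preliminaries}

An operator $A$ is $\mu$-strongly monotone if $\inner{v-v',y-y'}\ge\mu\norm{y-y'}^2$ whenever $v\in A(y)$ and $v'\in A(y')$. The case $\mu=0$ is monotonicity. If $A$ is maximally monotone, its graph is closed, the resolvent $J_{sA}=(I+sA)^{-1}$ is defined on all of $\HH$, and both $J_{sA}$ and $I-J_{sA}$ are nonexpansive \cite{minty62}. We write $N_C$ for the normal cone of a closed convex set $C$. Every modulus is nondecreasing and satisfies
\begin{equation}
\omega(\lambda t)\ge\lambda\,\omega(t),\quad\forall\lambda\in[0,1],\ t\ge0.
\label{eq:concave}
\end{equation}
In particular, $t/\omega(t)$ is nondecreasing. The following fact is known in greater generality \cite{kobayashi75}; we include a short proof.

\begin{lemma}
\label{lem:maximal}
The operator $T$ is maximally monotone.
\end{lemma}
\begin{proof}
Suppose that $\inner{t-v,y-x}\ge0$ for all $y$ and all $t\in T(y)$. Put $y_s=J_{sG}(x+s(v-F(x)))$ and $d_s=\norm{y_s-x}$. Then $g_s:=(x-y_s)/s+v-F(x)\in G(y_s)$. Taking $t=g_s+F(y_s)$ gives $d_s\le s\,\omega(d_s)\le s\,\omega(1)\max\{1,d_s\}$. As $s\to0$, we get $d_s\to0$ and then $d_s/s\to0$. Hence $(y_s,g_s)\to(x,v-F(x))$. Since the graph of $G$ is closed, $v\in T(x)$.
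\end{proof}

\section{Anchored Tseng's Splitting Method with Memory}

We first study an iteration with a fixed step size and a fixed anchor weight. The full method restarts it with a simple rule.

\subsection{The Basic Iteration}

For integers $\ell\ge0$, let $q_\ell=(\ell+1)^{-3/2}$ and $\pi_\ell=q_\ell-q_{\ell+1}$. Since $\{q_\ell\}$ is convex and decreasing,
\begin{equation}
\pi_0\ge\pi_1\ge\dots>0,\qquad\sum_{\ell\ge0}\pi_\ell=1,\qquad\sum_{\ell\ge0}(\ell+1)\pi_\ell=\sum_{\ell\ge0}q_\ell<3.
\label{eq:weights}
\end{equation}
For a sequence $\{a_k\}$ indexed by the integers, we write $\tilde a_k=\sum_{\ell\ge0}\pi_\ell a_{k-\ell}$. Given an anchor $c\in\HH$ and a weight $\mu>0$, set
\[
G_\mu(x)=G(x)+\mu(x-c),\qquad A=F+G_\mu.
\]
The operator $A$ is $\mu$-strongly monotone, and it has a unique zero $x_A$ by Lemma \ref{lem:maximal}. With $\beta=s\mu$, we have $J_{sG_\mu}(z)=J_{\frac{s}{1+\beta}G}\bigl(\frac{z+\beta c}{1+\beta}\bigr)$.

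\begin{algorithm}[h]
\caption{Anchored Tseng Iteration with Memory}
\label{al:inner}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_0$, $t\in T(y_0)$, anchor $c$, weight $\mu>0$, step size $s>0$ with $\beta=s\mu\le1$, length $n$.
\State \textbf{Initialization:} $v_0=t+\mu(y_0-c)$, and $x_k=y_0$ for all $k\le0$.
\For{$k=0,\dots,n-1$}
\State $\tilde x_k=\sum_{\ell=0}^{k-1}\pi_\ell x_{k-\ell}+q_kx_0$.
\State $y_{k+1}=J_{sG_\mu}(\tilde x_k-sF(y_k))$.
\State $x_{k+1}=y_{k+1}-s(F(y_{k+1})-F(y_k))$.
\State $v_{k+1}=(\tilde x_k-x_{k+1})/s$.
\EndFor
\State \Return $y_n$ and $v_n-\mu(y_n-c)\in T(y_n)$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{al:inner} evaluates $F$ only at the points $y_k$. By the definition of the resolvent, $v_k\in A(y_k)$ for all $k\ge0$. Our estimates are stated in terms of the observable quantities
\[
\eta_0=0,\qquad\eta_k=\max_{1\le i\le k}\norm{F(y_i)-F(y_{i-1})}.
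\]
Put $\gamma=(1+\beta)^{-1/2}$. Since $\beta\le1$, we have $1-\gamma\ge\beta/4$. We begin with an inequality of the type used for hybrid proximal extragradient methods \cite{solodov99}.

\begin{lemma}
\label{lem:twopoint}
Let $v\in A(y)$, $v'\in A(y')$ and $x,x'\in\HH$. Then
\[
\norm{x-x'}^2\le\gamma^2\norm{(x+sv)-(x'+sv')}^2+2\norm{(y-x)-(y'-x')}^2.
\]
\end{lemma}
\begin{proof}
Put $X=x-x'$, $V=s(v-v')$ and $E=(y-x)-(y'-x')$. Strong monotonicity gives $\inner{V,X+E}\ge\beta\norm{X+E}^2$. Using $2\norm{X+E}^2\ge\norm X^2-2\norm E^2$, we obtain
\[
\norm{X+V}^2=\norm X^2+2\inner{V,X+E}+\norm{V-E}^2-\norm E^2\ge(1+\beta)\norm X^2-(1+2\beta)\norm E^2.
\]
Divide by $1+\beta$.
\end{proof}

The effect of the anchor is described by the scalar sequence
\[
\sigma_k=1\quad(k\le0),\qquad\sigma_{k+1}=\gamma\tilde\sigma_k\quad(k\ge0).
\]
By induction, $\{\sigma_k\}$ and $\{\tilde\sigma_k\}$ are positive and nonincreasing. The numbers $\Sigma_k=\sum_{\ell\ge0}q_\ell\sigma_{k-\ell}$ satisfy $\Sigma_0<3$ and $\Sigma_k-\Sigma_{k+1}=\tilde\sigma_k-\sigma_{k+1}=(1-\gamma)\tilde\sigma_k$ for $k\ge0$. Summing this identity gives $k(1-\gamma)\tilde\sigma_{k-1}\le3$, so
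\begin{equation}
\sigma_k\le\tilde\sigma_{k-1}\le\min\Bigl\{1,\frac{12}{\beta k}\Bigr\},\quad\forall k\ge1.
\label{eq:sigma}
\end{equation}

The next lemma is the main estimate. It controls all pairs of iterates at once, and its error term depends on the indices only through their difference.

\begin{lemma}
\label{lem:pairs}
Fix $K\ge0$, and put $\delta=s\eta_K$ and $W=s\norm{v_0}/(1-\gamma)$. For all integers $j\le k\le K$,
\begin{equation}
\norm{x_k-x_j}\le W(\sigma_j-\sigma_k)+5\delta\bigl(k-j+\sqrt{k-j}\bigr).
\label{eq:pairs}
\end{equation}
\end{lemma}
\begin{proof}
Note that $\norm{y_i-x_i}\le\delta$ for $0\le i\le K$, and that $x_{i+1}+sv_{i+1}=\tilde x_i$ for $i\ge0$. The claim is trivial for $k\le0$. Let $0\le k<K$, and suppose that it holds for all pairs of indices not exceeding $k$. We compare $x_{k+1}$ with each earlier point.

Step 1: comparison with the starting point. The induction hypothesis gives
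\[
\norm{\tilde x_k-x_0}\le W(1-\tilde\sigma_k)+5\delta(k+\sqrt k).
\]
Apply Lemma \ref{lem:twopoint} to the indices $k+1$ and $0$. Since $x_0=y_0$ and $s\norm{v_0}=(1-\gamma)W$,
\[
\norm{x_{k+1}-x_0}\le\gamma\norm{\tilde x_k-x_0}+s\norm{v_0}+\sqrt2\,\delta\le W(1-\sigma_{k+1})+5\delta\bigl(k+1+\sqrt{k+1}\bigr).
\]
This proves \eqref{eq:pairs} for the pair $(0,k+1)$, and hence for all pairs $(j,k+1)$ with $j\le0$.

Step 2: comparison of two averages. Let $0\le j<k$ and $d=k-j$. Every sequence $\{a_i\}$ of at most linear growth satisfies
\[
\tilde a_k-\tilde a_j=\sum_{\ell<d}\pi_\ell a_{k-\ell}-\sum_{\ell\ge d}(\pi_{\ell-d}-\pi_\ell)a_{k-\ell}.
\]
By \eqref{eq:weights}, the coefficients in each sum are nonnegative, and in each sum they add up to $1-q_d$. After normalization they are the laws of two random integers $\ell<d\le\ell'$, and
\begin{equation}
\tilde a_k-\tilde a_j=(1-q_d)\,\mathbb E[a_{k-\ell}-a_{k-\ell'}].
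\label{eq:transport}
\end{equation}
The choice $a_i=i$ shows that $(1-q_d)\,\mathbb E[\ell'-\ell]=d$. By Jensen's inequality,
\[
(1-q_d)\,\mathbb E\sqrt{\ell'-\ell}\le\sqrt{(1-q_d)d}\le\sqrt d-\tfrac12q_d\sqrt d.
\]
We now use \eqref{eq:transport} for $\{x_i\}$, then the induction hypothesis, and then \eqref{eq:transport} for $\{\sigma_i\}$. This yields
\begin{equation}
\norm{\tilde x_k-\tilde x_j}\le W(\tilde\sigma_j-\tilde\sigma_k)+5\delta\bigl(d+\sqrt d-\tfrac12q_d\sqrt d\bigr).
\label{eq:averages}
\end{equation}

Step 3: absorbing the error. Set
\[
Z=W(\sigma_{j+1}-\sigma_{k+1})+5\delta(d+\sqrt d),\qquad\Delta=\tfrac52\delta q_d\sqrt d.
\]
Then $\Delta\le Z$ and $Z\ge5\delta(d+1)$, so
\[
Z^2-(Z-\Delta)^2\ge\Delta Z\ge\frac{25}{2}\delta^2\sqrt{\frac d{d+1}}\ge8\delta^2.
\]
By \eqref{eq:averages}, we have $\gamma\norm{\tilde x_k-\tilde x_j}\le Z-\Delta$. Lemma \ref{lem:twopoint} for the indices $k+1$ and $j+1$ therefore gives
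\[
\norm{x_{k+1}-x_{j+1}}^2\le(Z-\Delta)^2+8\delta^2\le Z^2.
\]
This is \eqref{eq:pairs} for the pair $(j+1,k+1)$, and the induction is complete.
\end{proof}

\begin{proposition}
\label{prop:inner}
The iterates of Algorithm \ref{al:inner} satisfy
\begin{align}
\norm{v_k}&\le\min\Bigl\{1,\frac{12}{\beta k}\Bigr\}\norm{v_0}+30\eta_k,&&k\ge1,\label{eq:res}\\
\norm{y_{k+1}-y_k}&\le s\bigl(2\norm{v_0}+51\eta_k\bigr),&&k\ge0,\label{eq:step}\\
\norm{y_k-x_A}&\le\sqrt{\frac{12}{\beta k}}\norm{y_0-x_A}+\frac{4s\eta_k}{\sqrt\beta},&&k\ge1.\label{eq:dist}
\end{align}
\end{proposition}
\begin{proof}
We use Lemma \ref{lem:pairs} with $K=k$, together with $d+\sqrt d\le2d$ for integers $d\ge0$. Since $sv_k=\sum_\ell\pi_\ell(x_{k-1-\ell}-x_k)$,
\[
s\norm{v_k}\le W(\tilde\sigma_{k-1}-\sigma_k)+10\delta\sum_\ell(\ell+1)\pi_\ell\le s\norm{v_0}\tilde\sigma_{k-1}+30\delta.
\]
With \eqref{eq:sigma}, this proves \eqref{eq:res}.

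In the same way, since $\tilde\sigma_k-\sigma_k\le\tilde\sigma_k-\sigma_{k+1}\le1-\gamma$ and $\sum_\ell\ell\pi_\ell<2$, we have $\norm{\tilde x_k-x_k}\le s\norm{v_0}+20\delta$. Moreover, $y_k=J_{sG_\mu}(y_k+sv_k-sF(y_k))$. The resolvent is nonexpansive, so
\[
\norm{y_{k+1}-y_k}\le\norm{\tilde x_k-x_k}+\norm{x_k-y_k}+s\norm{v_k}\le2s\norm{v_0}+51\delta.
\]
This is \eqref{eq:step}.

Finally, let $D_i=\norm{x_i-x_A}^2$. Lemma \ref{lem:twopoint} with $x'=y'=x_A$ and $v'=0$, together with convexity, gives $D_{i+1}\le\gamma\tilde D_i+2\delta^2$ for $0\le i<k$. By induction, $D_k\le\sigma_kD_0+2\delta^2/(1-\gamma)$. Now \eqref{eq:dist} follows from \eqref{eq:sigma}, $\norm{y_k-x_k}\le\delta$ and $\sqrt{8/\beta}+1\le4/\sqrt\beta$.
\end{proof}

\begin{remark}
The improvement over \cite{zhang26} can be read from \eqref{eq:res}. Informally, a step size $s$ causes errors of size $\eta\approx s^{\alpha/(1-\alpha)}$. The Lyapunov estimates in \cite{zhang26} add these errors up and bound the squared residual by about $(Ks)^{-2}+K\eta^2$, which leads to the exponent $3\alpha-1$. In \eqref{eq:res} the errors do not accumulate. Balancing $(Ks)^{-2}$ against $\eta^2$ gives the exponent $2\alpha$.
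\end{remark}

\subsection{The Restarted Method}

Algorithm \ref{al:outer} scales the step size by the current residual, so that every move in stage $i$ has length $O(2^{-i}R)$. A large change in $F$ along such a move shows that the residual is already small, and the stage is then abandoned. If some $t_i$ vanishes, the method stays at the solution $z_i$.

\begin{algorithm}[h]
\caption{Restarted Anchored Tseng Method with Memory}
\label{al:outer}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $z_0$, $t_0\in T(z_0)$, and $R>0$ with $\norm{z_0-x^*}\le R$. Evaluate $F(z_0)$.
\For{$i=0,1,\dots$}
\State $\mu_i=\norm{t_i}/(4R)$, \quad $s_i=2^{-i}/\mu_i$, \quad $n_i=168\cdot2^i$.
\State Run Algorithm \ref{al:inner} from $(z_i,t_i)$ with anchor $z_0$ and parameters $\mu_i,s_i,n_i$.
\State Abort the run as soon as $\norm{F(y_k)-F(y_{k-1})}>\norm{t_i}/240$.
\State Let $(z_{i+1},t_{i+1})$ be $(z_i,t_i)$ if the run was aborted, and its output otherwise.
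\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence Rate]
\label{thm:upper}
Let $u_1=z_0,u_2,\dots$ be all the points at which Algorithm \ref{al:outer} evaluates $F$, including those in aborted runs. If $G$ is maximally monotone, $T$ is monotone and $F$ satisfies \eqref{eq:modulus}, then
\[
\dist(0,T(u_K))\le990\,\omega\Bigl(\frac{5376R}{K}\Bigr)+\frac{672\norm{t_0}}{K},\quad\forall K\ge1.
\]
In particular, $\dist(0,T(u_K))^2\le O(K^{-2\alpha})$ if $F$ is a sum of H\"older continuous operators with smallest exponent $\alpha\in(0,1]$.
\end{theorem}
\begin{proof}
Write $m_i=\norm{t_i}$ and $\omega_i=\omega(16R\,2^{-i})$. If $t\in T(y)$ and $v=t+\mu(y-z_0)$, then $\inner{t,y-x^*}\ge0$ implies
\begin{equation}
\max\{\norm t,\ \mu\norm{y-x^*}\}\le\norm{t+\mu(y-x^*)}\le\norm v+\mu R.
\label{eq:anchor}
\end{equation}
We prove by induction that
\begin{equation}
\norm{z_i-x^*}\le2R,\qquad m_i\le\max\{2^{-i}m_0,\ 480\,\omega_i\}.
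\label{eq:invariant}
\end{equation}
This is clear for $i=0$. Suppose that it holds for $i$. In stage $i$ we have $\beta=2^{-i}$ and $\norm{v_0}\le m_i+3\mu_iR=\frac74m_i$. The point $y_{k+1}$ is computed only if $\eta_k\le m_i/240$. In that case \eqref{eq:step} gives $\norm{y_{k+1}-y_k}\le4s_im_i=16R\,2^{-i}$. Hence $\eta_k\le\omega_i$ for every point $y_k$ of the stage, including a point that causes an abort.

If the run is aborted, then $z_{i+1}=z_i$ and $m_{i+1}=m_i<240\,\omega_i\le480\,\omega_{i+1}$ by \eqref{eq:concave}. If it is completed, then \eqref{eq:res} gives
\[
\norm{v_{n_i}}\le\frac{12}{168}\cdot\frac74m_i+\frac{30}{240}m_i=\frac{m_i}4=\mu_iR.
\]
By \eqref{eq:anchor}, $m_{i+1}\le m_i/2$ and $\norm{z_{i+1}-x^*}\le2R$. Since $\omega_i/2\le\omega_{i+1}$, both cases give \eqref{eq:invariant} for $i+1$.

By \eqref{eq:anchor}, \eqref{eq:res} and \eqref{eq:invariant}, every point $y_k$ of stage $i$ satisfies
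\begin{equation}
\dist(0,T(y_k))\le\norm{v_k}+\frac{m_i}{4}\le2m_i+30\,\omega_i\le2^{1-i}m_0+990\,\omega_i.
\label{eq:stage}
\end{equation}
If $u_K$ belongs to stage $i$, then $K\le1+168(2^{i+1}-1)<336\cdot2^i$. Substituting $2^{-i}<336/K$ in \eqref{eq:stage} completes the proof.
\end{proof}

\begin{remark}
If $G=0$, then $\norm{t_0}\le\omega(R)$, and the whole bound is $O(\omega(R/K))$ by \eqref{eq:concave}. For general $G$, a starting pair is produced by one preliminary step $z_0=J_{sG}(x-sF(x))$, $t_0=(x-z_0)/s+F(z_0)-F(x)$. If $\norm{x-x^*}\le R$ and $s=R/\omega(R)$, nonexpansiveness gives $\norm{z_0-x^*}\le2R$ and $\norm{t_0}\le4\omega(R)$. Algorithm \ref{al:outer} with radius $2R$ then has the rate $O(\omega(R/K))$ as well.
\end{remark}

\section{Lower Bounds for the Last Iterate}
\label{sec:lower}

In this section $G=0$, and $\HH$ is separable and infinite-dimensional. Let $\mathcal F(\omega,R)$ be the class of monotone operators $F:\HH\to\HH$ that satisfy \eqref{eq:modulus} and have a zero of norm at most $R$. A \emph{method} consists of a random seed $\zeta$ and measurable maps $U_k$. It generates
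\[
u_k=U_k(\zeta,F(u_1),\dots,F(u_{k-1})),\quad k\ge1.
\]
The maps may depend on $\omega$ and $R$. No linear span condition is imposed.

\subsection{Monotone Operators}
\label{sec:hard}

Fix lengths $h_1\ge\dots\ge h_n>0$ and a number $\varepsilon>0$ such that
\begin{equation}
4\varepsilon\sum_{k=1}^n\frac{h_k}{\omega(h_k)}\le R.
\label{eq:budget}
\end{equation}
Define $w,r,\xi^*\in\mathbb R^n$ and $\rho>0$ by
\[
w_i=\sqrt{\frac{2h_i}{\omega(h_i)}},\qquad r_i=\frac{\omega(h_i)}3,\qquad\rho=\varepsilon\norm w,\qquad\xi^*_i=-\rho w_i\Bigl(2-\frac{i-1}n\Bigr).
\]
Both $w_i$ and $r_i$ are nonincreasing in $i$, and \eqref{eq:budget} says that $2\varepsilon\norm w^2\le R$. Let $B$ be the matrix with entries $B_{ij}=w_iw_j$ for $j\le i$ and $B_{ij}=-w_iw_j$ for $j>i$. Then $\inner{Bg,g}=\sum_iw_i^2g_i^2$. Hence, for every compact convex set $C\ni0$ and every $\xi\in\mathbb R^n$, the strongly monotone variational inequality
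\begin{equation}
\xi-\xi^*-Bg\in N_C(g)
\label{eq:vi}
\end{equation}
has a unique solution $g=\Phi_C(\xi)$, which depends continuously on $\xi$. We use the two sets
\[
S=\{g\in\mathbb R^n:g\ge0,\ \inner{w,g}\le\rho\},\qquad Q=\Bigl\{g\in S:\sum_{i\ge j}g_i^2\le r_j^2,\ j=1,\dots,n\Bigr\}.
\]
The operator $\Phi_S$ reveals one coordinate at a time, and $\Phi_Q$ has the required modulus. The next lemma, proved in Appendix \ref{sec:A}, also shows that they agree as long as the residual is small.

\begin{lemma}
\label{lem:hard}
\begin{enumerate}
\item[(i)] $\Phi_Q$ is monotone and satisfies \eqref{eq:modulus}. Moreover, $\Phi_Q(\xi^*)=0$ and $\norm{\xi^*}\le R$.
\item[(ii)] Let $1\le k\le n$, and suppose that $|\xi_i|<\rho w_i/(2n)$ for all $i\ge k$. Then $\Phi_S(\xi)$ is supported on the first $k$ coordinates, equals $\Phi_S(\xi_1,\dots,\xi_k,0,\dots,0)$, and satisfies $\varepsilon\le\norm{\Phi_S(\xi)}\le\rho/w_k$.
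\item[(iii)] Under the hypothesis of (ii), if $\Phi_S(\xi)$ or $\Phi_Q(\xi)$ has norm less than $r_k$, then $\Phi_S(\xi)=\Phi_Q(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proposition}
\label{prop:lower}
Let $h_1\ge\dots\ge h_n>0$ and $\varepsilon>0$ satisfy \eqref{eq:budget}, and let $p\in(0,1)$. For a run of a method on $F$, let $\tau$ be the first $k\le n$ with $\norm{F(u_k)}\ge\omega(h_k)/3$, and let $\tau=n+1$ if there is none. For every method there is $F\in\mathcal F(\omega,R)$ such that, with probability at least $1-p$, both of the following hold:
\begin{enumerate}
\item[(a)] $\norm{F(u_k)}\ge\varepsilon$ for all $k<\tau$;
\item[(b)] if $\tau\le n$, then $h_\tau\,\omega(h_\tau)\le\frac94\varepsilon R$.
\end{enumerate}
\end{proposition}
\begin{proof}
Step 1: choice of the hidden directions. We construct nonrandom orthonormal vectors $e_1,\dots,e_n$ together with a simulated run $(\hat u_k,\hat f_k)$ of the method. Suppose that these are defined for all indices below $k$, and put $\hat u_k=U_k(\zeta,\hat f_1,\dots,\hat f_{k-1})$. Take an infinite orthonormal sequence orthogonal to $e_1,\dots,e_{k-1}$. By Bessel's inequality, its inner products with $\hat u_1,\dots,\hat u_k$ tend to zero for every seed, and hence in probability. So it has a member $e_k$ with
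\[
\mathbb P\Bigl(\max_{j\le k}|\inner{\hat u_j,e_k}|\ge\frac{\rho w_k}{2n}\Bigr)\le\frac pn.
\]
Set $\hat f_k=\sum_{i\le k}g_ie_i$, where $g=\Phi_S(\inner{\hat u_k,e_1},\dots,\inner{\hat u_k,e_k},0,\dots,0)$.

Let $E:\mathbb R^n\to\HH$ be the isometry $E\xi=\sum_i\xi_ie_i$, and define $F(x)=E\Phi_Q(E^*x)$. By Lemma \ref{lem:hard}(i), $F\in\mathcal F(\omega,R)$. With probability at least $1-p$, for every $k\le n$ the vector $E^*\hat u_k$ satisfies the hypothesis of Lemma \ref{lem:hard}(ii) with index $k$. We work on this event, on which $\hat f_k=E\Phi_S(E^*\hat u_k)$.

Step 2: comparison with the true run. Run the method on $F$ with the same seed. If $u_k=\hat u_k$ and $k<\tau$, then $\norm{\Phi_Q(E^*\hat u_k)}<r_k$, and Lemma \ref{lem:hard}(iii) gives $F(u_k)=\hat f_k$. By induction, $u_k=\hat u_k$ for $k\le\min\{\tau,n\}$, and $F(u_k)=\hat f_k$ for $k<\tau$. Now (a) follows from Lemma \ref{lem:hard}(ii).

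Suppose that $\tau\le n$. Then $\|\hat f_\tau\|\ge r_\tau$, since otherwise Lemma \ref{lem:hard}(iii) would give $\norm{F(u_\tau)}<r_\tau$. By Lemma \ref{lem:hard}(ii), $r_\tau w_\tau\le\rho$. Squaring gives $\frac29h_\tau\omega(h_\tau)\le\varepsilon^2\norm w^2\le\varepsilon R/2$, which is (b).
\end{proof}

\begin{theorem}[Lower Bound]
\label{thm:lower}
Let $\omega$ be a modulus, $R>0$, $m\in\mathbb N$ and $p\in(0,1)$. For every method there is $F\in\mathcal F(\omega,R)$ such that, with probability at least $1-p$,
\[
\norm{F(u_k)}\ge\frac1{16}\,\omega\Bigl(\frac Rk\Bigr)\quad\text{for some }k\ge m.
\]
\end{theorem}
\begin{proof}
Let $h_k$ be the smallest solution of $\omega(h_k)=\frac12\omega(R/k)$. These numbers are positive and nonincreasing. Choose $n\ge m$ so large that $\varepsilon:=\omega(R/n)/16$ satisfies $\frac94\varepsilon R<h_m\omega(h_m)$.

To verify \eqref{eq:budget}, split $\{1,\dots,n\}$ into the sets
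\[
I_j=\bigl\{k\le n:2^j\omega(R/n)\le\omega(R/k)<2^{j+1}\omega(R/n)\bigr\},\quad j\ge0.
\]
Suppose that $I_j$ is nonempty, and let $k_j$ be its largest element. For $k\in I_j$,
\[
2^{j-1}\omega(R/n)\le\omega(h_k)<2^j\omega(R/n)\le\omega(R/k_j),
\]
and therefore $h_k<R/k_j$. Since $|I_j|\le k_j$,
\[
\sum_{k=1}^n\frac{h_k}{\omega(h_k)}\le\sum_{j\ge0}\frac{R}{2^{j-1}\omega(R/n)}=\frac{R}{4\varepsilon}.
\]

Now apply Proposition \ref{prop:lower}. If $\tau=n+1$, then (a) gives the claim with $k=n$. If $\tau\le n$, then (b) and the choice of $n$ imply $\tau>m$, and $\norm{F(u_\tau)}\ge\omega(R/\tau)/6$ by the definition of $\tau$.
\end{proof}

\begin{remark}
Since $m$ is arbitrary, no method has a last-iterate rate $o(\omega(R/K))$ uniformly on $\mathcal F(\omega,R)$, even after an unrestricted initial phase. For a sum of H\"older continuous operators, we keep the term with the smallest exponent and set the others to zero. This shows that the rate $O(K^{-2\alpha})$ in Theorem \ref{thm:upper} is optimal. For a deterministic method, dimension $2n$ suffices in Proposition \ref{prop:lower}, because $e_k$ can be chosen orthogonal to $\hat u_1,\dots,\hat u_k$.
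\end{remark}

\subsection{Convex Minimization and Minimax Problems}

The construction above uses the skew-symmetric part of $B$. A different argument shows that the exponent stays the same for convex minimization, and therefore for convex-concave minimax problems, which contain it as a special case.

\begin{theorem}
\label{thm:convex}
Let $\omega(t)=Lt^\alpha$ with $\alpha\in(0,1]$. Suppose that a deterministic method satisfies $\norm{\nabla f(u_k)}\le\epsilon_k$ for all $k$ and all convex $f$ with $\nabla f\in\mathcal F(\omega,R)$. Then $\sum_k\epsilon_k^{1/\alpha}=\infty$. In particular, $\epsilon_k^2=O(k^{-a})$ forces $a\le2\alpha$.
\end{theorem}
\begin{proof}
By scaling, let $L=R=1$. We may assume that $\epsilon_k\to0$. Fix $m$, and put $b_m=\frac12$ and $b_i=1/(2\sqrt m)$ for $i<m$. For orthonormal $e_1,\dots,e_m$, let $p_0(x)=1$ and $p_i(x)=\inner{x,e_i}/b_i$. For $c\ge0$, define
\[
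f(x)=\kappa\sum_{i=1}^m\sqrt{1+(p_i(x)-p_{i-1}(x))^2},\qquad f_c(x)=f(x)+\frac{(\inner{x,e_m}-c)_+^{1+\alpha}}{2(1+\alpha)}.
\]
The gradient of $f$ is bounded and Lipschitz continuous. We choose $\kappa>0$, independently of the $e_i$, so that its $\alpha$-H\"older constant is at most $\frac12$. The H\"older constant of $\nabla f_c$ is then at most $1$. Clipping every $p_i$ to $[0,1]$ increases neither function, so both have a minimizer of norm at most $1$. Thus $\nabla f,\nabla f_c\in\mathcal F(\omega,1)$.

If $p_i(x)=0$ for all $i\ge k$, then $\nabla f(x)$ is a combination of $e_1,\dots,e_k$ whose coefficients depend only on $p_1(x),\dots,p_{k-1}(x)$. We can therefore choose the $e_k$ successively so that, in the run on $f$, each $e_k$ is orthogonal to $u_1,\dots,u_k$. For this run, put $c_k=\max_{j\le k}\inner{u_j,e_m}$, so that $c_m=0$. Since $\nabla f(u_k)\to0$, its coordinates show that $p_i(u_k)-p_{i-1}(u_k)\to0$ for $i=m,m-1,\dots,1$. Hence $\inner{u_k,e_m}\to\frac12$.

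Let $k>m$ and $c=c_{k-1}$. The gradients of $f$ and $f_c$ agree at $u_1,\dots,u_{k-1}$, so the method chooses the same point $u_k$ for both functions. It follows that
\[
\tfrac12(c_k-c_{k-1})^\alpha=\norm{\nabla f_c(u_k)-\nabla f(u_k)}\le2\epsilon_k.
\]
Summing the increments of $\{c_k\}$ gives $\sum_{k>m}(4\epsilon_k)^{1/\alpha}\ge\frac12$. Since $m$ is arbitrary, the series diverges.
\end{proof}

\section{Trade-off between the Last Iterate and the Best Iterate}

Let $\omega(t)=Lt^\alpha$. In the setting of Section \ref{sec:lower}, we call a pair $a,b\ge0$ \emph{attainable} if there are a method and a constant $C$ such that, for every $F\in\mathcal F(\omega,R)$, with probability at least $\frac12$,
\begin{equation}
\norm{F(u_K)}^2\le CK^{-a}\quad\text{and}\quad\min_{k\le K}\norm{F(u_k)}^2\le CK^{-b},\quad\forall K\ge1.
\label{eq:attain}
\end{equation}
By scaling, we assume throughout this section that $L=R=1$.

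To improve the best iterate, we insert excursions between the stages of Algorithm \ref{al:outer}. They use recursive regularization, a known technique for making gradients small \cite{allenzhu18,chenluo24,lan23}. Proposition \ref{prop:inner} adds control of every point visited on the way. The following lemma holds for the general problem \eqref{eq:main}.

\begin{lemma}
\label{lem:excursion}
Let $\theta\in[\frac12,1]$, $n\ge1$ and $C_0\ge360$. Suppose that $F$ has been evaluated at $z$, that $\norm{z-x^*}\le2$, and that a vector $t\in T(z)$ with $\norm t\le M:=C_0n^{-\alpha\theta}$ is known. Then $O(n)$ further evaluations of $F$, all at points with residual $O(M)$, produce an evaluated point with residual $O(Mn^{\theta-1})$. The implied constants depend only on $\alpha$.
\end{lemma}
\begin{proof}
Step 1: the rounds. Put $\varepsilon=Mn^{\theta-1}\le M$, and define
\[
M_j=2^{-\alpha j}M,\qquad R_j=2^{1-j},\qquad s_j=\frac{2^{-j}n^{-\theta}}{M_j},\qquad\mu_j=2^{(1-\alpha/2)j}\varepsilon,\qquad j\ge0.
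\]
Let $J\ge0$ be the least integer with $M_J\le\varepsilon$. Then $\beta_j:=s_j\mu_j=2^{\alpha j/2}/n\le1$ for $j<J$. Set $\mu_{-1}=0$, $\nu_j=\mu_j-\mu_{j-1}>0$, $p_0=z$ and
\[
A_{-1}=T,\qquad A_j(x)=T(x)+\sum_{i=0}^j\nu_i(x-p_i).
\]
Thus $A_j(x)=T(x)+\mu_j(x-c_j)$ for a weighted mean $c_j$ of $p_0,\dots,p_j$. In round $j=0,\dots,J-1$, we run Algorithm \ref{al:inner} for $A_j$ from $p_j$, with step size $s_j$ and length $\lceil192/\beta_j\rceil$. Its last point is $p_{j+1}$. Since $A_j(p_j)=A_{j-1}(p_j)$, the last vector $v_k$ of one round serves as $v_0$ in the next, and $v_0=t$ in round $0$. The total number of evaluations is at most $193n\sum_j2^{-\alpha j/2}=O(n)$.

Step 2: an invariant. Let $x_j^*$ be the zero of $A_j$, and let $x_{-1}^*=x^*$. We claim that, for $0\le j\le J$, the available element of $A_{j-1}(p_j)$ has norm at most $M_j$, and $\|p_j-x_{j-1}^*\|\le R_j$. This holds for $j=0$. Suppose that it holds for some $j<J$.

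If $\eta_k\le M_j/120$ in round $j$, then \eqref{eq:step} gives $\norm{y_{k+1}-y_k}\le3s_jM_j$, and so
\[
\norm{F(y_{k+1})-F(y_k)}\le3(2^{-j}n^{-\theta})^\alpha=3M_j/C_0\le M_j/120.
\]
Hence $\eta_k\le M_j/120$ throughout the round. By \eqref{eq:res}, every $v_k$ has norm at most $\frac54M_j$, and the last one has norm at most $M_j/16+M_j/4\le M_{j+1}$.

Since $x_j^*=J_{A_{j-1}/\nu_j}(p_j)$ and this resolvent fixes $x_{j-1}^*$, we have $\|p_j-x_j^*\|\le\|p_j-x_{j-1}^*\|\le R_j$. By \eqref{eq:dist}, $\beta_j\ge1/n$ and $\theta\ge\frac12$,
\[
\|p_{j+1}-x_j^*\|\le\frac{R_j}4+\frac{2^{-j}n^{1/2-\theta}}{30}\le R_{j+1}.
\]
This proves the claim. It also gives $\norm{p_{j+1}-p_j}\le\frac32R_j$.

Step 3: the residuals for $T$. For $i\le j\le J$ we now have $\norm{p_j-p_i}\le3R_i$. Therefore
\begin{equation}
\Bigl\|\sum_{i<j}\nu_i(p_j-p_i)\Bigr\|\le3\sum_{i\ge0}\mu_iR_i=6\varepsilon\sum_{i\ge0}2^{-\alpha i/2}=O(\varepsilon).
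\label{eq:reg}
\end{equation}
Taking $j=J$ gives $\dist(0,T(p_J))\le M_J+O(\varepsilon)=O(\varepsilon)$. For a point $y_k$ of round $j$,
\[
v_k-\mu_j(y_k-p_j)-\sum_{i<j}\nu_i(p_j-p_i)\in T(y_k).
\]
Strong monotonicity of $A_j$ gives $\mu_j\norm{y_k-p_j}\le\norm{v_k-v_0}\le\frac94M_j$. Together with \eqref{eq:reg}, this shows that the residual of $y_k$ is $O(M)$.
\end{proof}

\begin{theorem}[Exact Trade-off]
\label{thm:tradeoff}
Let $\alpha\in(0,1]$. A pair $a,b\ge0$ is attainable if and only if it satisfies \eqref{eq:region}. Every such pair is attained by a deterministic method.
\end{theorem}
\begin{proof}
Step 1: sufficiency. It is enough to attain $a=2\alpha\theta$ and $b=2-2(1-\alpha)\theta$ for each $\theta\in[\frac12,1]$. Run Algorithm \ref{al:outer} from $z_0=0$, so that $\norm{t_0}\le1$. Before stage $i$, perform the excursion of Lemma \ref{lem:excursion} from $(z_i,t_i)$ with $n=2^i$. Then start the stage from $(z_i,t_i)$ as usual. By \eqref{eq:invariant}, the hypotheses of the lemma hold with $C_0=7680$.

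There are $O(2^i)$ evaluations up to the end of stage $i$. So if $u_K$ belongs to excursion $i$ or stage $i$, then $2^{-i}=O(1/K)$. By Lemma \ref{lem:excursion} and \eqref{eq:stage}, its residual is $O(2^{-i\alpha\theta})=O(K^{-a/2})$. If $i\ge1$, excursion $i-1$ has already produced a point with residual $O(2^{-i(1-(1-\alpha)\theta)})=O(K^{-b/2})$. The case $i=0$ concerns only boundedly many $K$.

Step 2: necessity. Suppose that \eqref{eq:attain} holds. We apply the results of Section \ref{sec:lower} with $p=\frac14$, so that their conclusions and \eqref{eq:attain} hold together with positive probability. Theorem \ref{thm:lower} with $m\to\infty$ gives $a\le2\alpha$.

Next put $\theta=a/(2\alpha)\in[0,1]$ and $h_k=(4\sqrt C)^{1/\alpha}k^{-\theta}$, and let $\varepsilon$ give equality in \eqref{eq:budget}. Since $\omega(h_k)/3>\sqrt Ck^{-a/2}$, the first bound in \eqref{eq:attain} forces $\tau=n+1$ in Proposition \ref{prop:lower}. By part (a),
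\[
\sqrt C\,n^{-b/2}\ge\varepsilon=\Bigl(4\sum_{k=1}^nh_k^{1-\alpha}\Bigr)^{-1}\ge c\,n^{-1+(1-\alpha)\theta},
\]
where $c>0$ does not depend on $n$. Hence $b\le2-\frac{1-\alpha}\alpha a$.

Finally, take $h_k=n^{-1/2}$ for all $k\le n$ and $\varepsilon=\frac14n^{-(1+\alpha)/2}$. Then \eqref{eq:budget} holds, and $h_k\omega(h_k)=4\varepsilon$. Part (b) of Proposition \ref{prop:lower} excludes $\tau\le n$, and part (a) gives $\sqrt C\,n^{-b/2}\ge\varepsilon$. Hence $b\le1+\alpha$.
\end{proof}

\section{Conclusion}

For the monotone inclusion problem \eqref{eq:main}, the optimal residual that can be guaranteed at every evaluation point is of order $\omega(R/K)$. For a sum of H\"older continuous operators, the optimal worst-case last-iterate rate of the squared residual is therefore
\[
\Theta(K^{-2\alpha}),\quad\alpha\in(0,1].
\]
One anchored method attains it for all exponents and constants simultaneously. When $\alpha<1$, the exponent of the best iterate can exceed $2\alpha$ only if the exponent of the last iterate falls below $2\alpha$, and \eqref{eq:region} gives the exact exchange between them.

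Our results count evaluations of $F$ and resolvents of $G$. The numerical constants have not been optimized, Algorithm \ref{al:outer} needs a bound $R$ on the initial distance, and Algorithm \ref{al:inner} stores the iterates of the current stage. We do not know whether the rate $O(\omega(R/K))$ can be attained while storing a bounded number of vectors.

\appendix
\section{Properties of the Operators in Section \ref{sec:hard}}
\label{sec:A}

We use the following consequence of uniqueness in \eqref{eq:vi}:
\begin{equation}
C'\subset C\ \text{ and }\ \Phi_C(\xi)\in C'\quad\Longrightarrow\quad\Phi_{C'}(\xi)=\Phi_C(\xi).
\label{eq:restrict}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:hard}]
(i) The vector $g=0$ solves \eqref{eq:vi} at $\xi=\xi^*$, and $\norm{\xi^*}\le2\rho\norm w=2\varepsilon\norm w^2\le R$. Let $\Delta=\Phi_Q(\xi)-\Phi_Q(\xi')$. Since $N_Q$ is monotone,
\begin{equation}
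\inner{\Delta,\xi-\xi'}\ge\inner{B\Delta,\Delta}=\sum_iw_i^2\Delta_i^2.
\label{eq:coercive}
\end{equation}
Thus $\Phi_Q$ is monotone.

Suppose that $d:=\norm\Delta>0$. Since $d\le2r_1<\omega(h_1)$, there is a largest index $k$ with $\omega(h_k)\ge d$. If $k<n$, the definition of $Q$ gives $\sum_{i>k}\Delta_i^2\le4r_{k+1}^2<\frac49d^2$. In all cases, therefore, $\sum_{i\le k}\Delta_i^2\ge d^2/2$. By \eqref{eq:coercive} and the Cauchy--Schwarz inequality,
\[
\norm{\xi-\xi'}\ge\frac{w_k^2d}2=\frac{d}{\omega(h_k)}\,h_k.
\]
Applying \eqref{eq:concave} with $\lambda=d/\omega(h_k)\le1$ gives $\omega(\norm{\xi-\xi'})\ge d$.

(ii) Let $g=\Phi_S(\xi)$ and $P_i=\sum_{j\le i}w_jg_j$. Then $(Bg)_i=w_i(2P_i-P_n)$. Define
\[
\psi_i=\frac{\xi_i-\xi_i^*-(Bg)_i}{w_i}=\frac{\xi_i}{w_i}+\rho\Bigl(2-\frac{i-1}n\Bigr)-2P_i+P_n.
\]
For the simplex $S$, condition \eqref{eq:vi} says that there is $\nu\ge0$ with $\nu(\rho-P_n)=0$ and $\psi_i\le\nu$ for all $i$, where $\psi_i=\nu$ whenever $g_i>0$. For $i>k$, the hypothesis on $\xi$ gives
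\[
\psi_k-\psi_i>-\frac\rho n+\frac{\rho(i-k)}n+2(P_i-P_k)\ge0.
\]
Hence $\psi_i<\nu$ and $g_i=0$ for $i>k$. It follows that $P_k=P_n\le\rho$, and so
\[
\nu\ge\psi_k>-\frac\rho{2n}+\rho\Bigl(1+\frac1n\Bigr)-\rho>0.
\]
Therefore $\inner{w,g}=\rho$. This gives $\norm g\ge\rho/\norm w=\varepsilon$ and $\norm g\le\sum_{i\le k}g_i\le\rho/w_k$.

Let $S_k$ be the set of vectors in $S$ supported on the first $k$ coordinates, and let $\xi'=(\xi_1,\dots,\xi_k,0,\dots,0)$. The argument above applies to both $\xi$ and $\xi'$. By \eqref{eq:restrict}, $\Phi_S$ agrees with $\Phi_{S_k}$ at both points. Since $\Phi_{S_k}$ depends only on the first $k$ coordinates of its argument, $\Phi_S(\xi)=\Phi_S(\xi')$.

(iii) Let $Q'\subset S$ be defined by keeping only those constraints of $Q$ that have $j>k$. By (ii), $\Phi_S(\xi)\in Q'$, so $\Phi_{Q'}(\xi)=\Phi_S(\xi)$. A vector of norm less than $r_k$ satisfies the remaining constraints strictly, because $r_k\le r_j$ for $j\le k$.

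If $\norm{\Phi_S(\xi)}<r_k$, then $\Phi_S(\xi)\in Q$, and the claim follows from \eqref{eq:restrict}. If $\norm{\Phi_Q(\xi)}<r_k$, then $Q$ and $Q'$ coincide near $\Phi_Q(\xi)$, so they have the same normal cone there. Hence $\Phi_Q(\xi)=\Phi_{Q'}(\xi)=\Phi_S(\xi)$.
\end{proof}

\end{document}
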